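# Variable Selection by Statistics of Finite Order in the Heteroscedastic Single Index Quantile Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single index mean regression, an unknown monotone link can be eliminated by comparing pairs of observations. We ask whether comparing $m$ observations at a time can do the same in heteroscedastic quantile regression. It cannot: a population criterion of finite order that is minimized at the true index throughout the model is constant in the index. Among convex location losses, the exceptions are exactly those whose derivative is an exponential polynomial.

We then find what a finite order costs in variable selection. Suppose that the covariate density is bounded above and below on a cube, that the link is increasing and bi-Lipschitz near the central index value, and that near zero the error distribution functions are $r$-Hölder, $r\ge1$, with slope bounded below. With unlimited data, the smallest coefficient that a rule of order $m$ can select with worst-case error probability $\alpha\le 1/e$ is, up to constants,
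$$\left(\frac{\min\{m,\log(1/\alpha)\}}{m^2}\right)^{r}.$$
Under the same conditions, groups of size $m$ with their own links and error laws identify a common index up to a worst-case error of exact order $m^{-r}$.

## 1 Introduction

**Least Squares Regression.** Let the conditional mean of $Y$ be an increasing function of an index of $\mathbf X$. The index then optimizes a U-statistic of order two in which the link does not appear (Cavanagh and Sherman, 1998). With a bandwidth, order two also handles non-monotone links (Powell, Stock and Stoker, 1989).

**Quantile Regression.** Let the $\tau$th conditional quantile be a function of an index. Three kinds of method are in use.

- **Rank correlation** (Han, 1987).
  **Advantage:** it has order two and is free of the link.
  **Disadvantage:** it assumes errors independent of $\mathbf X$.

- **Fitting the link with the index** (Wu, Yu and Yu, 2010; Kong and Xia, 2012; Zhang, Lian and Yu, 2020).
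  **Advantage:** it allows heteroscedasticity.
  **Disadvantage:** the fitted link has no closed form.

- **A nonparametric pilot** (Khan, 2001; Christou and Akritas, 2016).
  **Advantage:** the final criterion involves only the index.
  **Disadvantage:** a multivariate quantile regression has to be solved first.

Christou and Akritas motivate their pilot, and the variable selection method built on it, by this contrast between means and quantiles. However, the contrast might only reflect that the right U-statistic has not been found. We therefore ask:

> Can a statistic that combines at most $m$ observations at a time identify the index, or the relevant variables, under heteroscedasticity? If not, how close can it come?

Theorem 1 answers the first question for population criteria and all convex location losses. Theorem 2 answers the second for selection rules, with matching bounds under conditions (A1)–(A3) below. Its lower bound holds at every sample size and for arbitrary kernels.

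The obstruction is suggested by the Boston housing analysis of Christou and Akritas, where the variable AGE repeatedly enters and leaves the model as $\tau$ changes. A change of level can be imitated by mixing two distributions. Along a mixture, a statistic of low order cannot follow many such switches.

**Earlier work.** The closest results concern linear quantile panels with fixed effects, where differencing is known to fail. Rosen (2012) derives bounds on the slope. Khan and Tamer (2026) study the identified set by duality and give support conditions under which it shrinks. Our Corollary finds its worst-case width in terms of the smoothness of the errors, for bounded covariates and conditionally iid observations, and allows an unknown link in each group. We know of no earlier version of Theorem 1 or Theorem 2.

Several tools are borrowed.

- Restriction to mixtures is used by Bickel and Lehmann (1969) for unbiased estimation, and by Casalaina-Martin et al. (2017) for losses of several observations.
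- The determinant in Theorem 1 parallels a device of Davezies, D'Haultfœuille and Mugnier (2023) for binary panels.
- The lower bound reduces selection to the theorem of Aspnes et al. (1994) on the parity function.
- Step 1 of the upper bound adapts the sampling and interpolation idea of Alman and Williams (2015).

## 2 Single Index Quantile Regression

Let $Z_i=(Y_i,\mathbf X_i)$, $i\le n$, be iid, with $\mathbf X_i\in[0,1]^d$, $d\ge2$, and
$$Y_i=g(\boldsymbol\beta_1'\mathbf X_i)+\epsilon_i,\qquad Q_\tau(\epsilon_i|\mathbf X_i)=0 .$$
Here $0<\tau<1$, $\boldsymbol\beta_1=(1,\boldsymbol\beta')'$ and $\boldsymbol\beta=(\beta_2,\dots,\beta_d)'\in\Theta=[-1,1]^{d-1}$. Likewise $\mathbf b_1=(1,\mathbf b')'$. The relevant set is $A=\{j\ge2:\beta_j\ne0\}$.

**Statistics of order $m$.** These are the sums
$$T=\sum_{\mathcal I\subset\{1,\dots,n\},\ |\mathcal I|\le m}\phi_{\mathcal I}(Z_i:i\in \mathcal I),$$
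where the $\phi_{\mathcal I}$ are real measurable functions that may depend on $n$. They include U- and V-statistics with any deterministic bandwidths. Orders add under multiplication.

A *selection rule of order $m$* assigns such a statistic $S_n(A')$ to every $A'\subset\{2,\dots,d\}$. It returns the minimizer $\hat A$, with ties broken by a fixed ordering. Keeping variable $j$ when a statistic $T_j$ is positive is the case $S_n(A')=\sum_{j\notin A'}T_j$.

**Regularity conditions.** Fix $r\ge1$ and $L\ge1$, and put $k=\lceil r\rceil-1$. The $r$-Hölder norm of $F$ is $\sum_{i\le k}\|F^{(i)}\|_\infty$ plus the $(r-k)$-Hölder constant of $F^{(k)}$. Let $\mathbf x_0$ be the centre of the cube and $u_0=\boldsymbol\beta_1'\mathbf x_0$. The class $\mathcal P_r$ consists of the laws that satisfy the following.

- **(A1)** The density of $\mathbf X$ lies between $1/L$ and $L$.
- **(A2)** $|g(u_0)|\le L$, and the difference quotients of $g$ on $[u_0-1/L,u_0+1/L]$ lie between $1/L$ and $L$.
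- **(A3)** For every $\mathbf x$, $F_\epsilon(0|\mathbf x)=\tau$. On $[-1/L,1/L]$, $F_\epsilon(\cdot|\mathbf x)$ has $r$-Hölder norm at most $L$ and difference quotients at least $1/L$.

A Lipschitz error density corresponds to $r=2$. No smoothness in $\mathbf x$ is assumed.

### 2.1 The Proposed Statistic

The goal is to decide whether $\beta_j=t$, for $t\in[-1,1]$. Put
$$\mathbf x_{j,t}=\mathbf x_0+(\mathbf e_j-t\mathbf e_1)/(4L).$$
The conditional quantiles at $\mathbf x_{j,t}$ and $\mathbf x_0$ agree exactly when $\beta_j=t$.

For $\mathbf x$ equal to one of these points, let $B(\mathbf x)$ be the cube with centre $\mathbf x$ and half-side $\zeta/(Ld)$, where $0<\zeta\le1/(4L)$. Denote its volume by $v$. Put
$$\pi_{\mathbf x}=P(\mathbf X\in B(\mathbf x)),\qquad F_{\mathbf x}(y)=P(Y\le y\mid \mathbf X\in B(\mathbf x)),$$
and let $q_{\mathbf x}$ be the $\tau$th quantile of $F_{\mathbf x}$. Hats denote empirical versions.

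**Step 1: locate $q_{\mathbf x_0}$ by bisection.** Take an integer $I\ge0$ and a number $\ell\ge1$. Set $\eta_i=(L+1)(3/4)^i$ and $\ell_i=\ell+I-i$. A path $\sigma=(\sigma_0,\dots,\sigma_{I-1})\in\{0,1\}^I$ has centres
$$y_0(\sigma)=0,\qquad y_{i+1}(\sigma)=y_i(\sigma)-(\sigma_i-\tfrac12)\eta_i .$$

For $i<I$, reserve disjoint blocks of $n_i=\lceil C_1\ell_i/(v\eta_i^2)\rceil$ observations. Within block $i$, fix numbers $\xi_l\in\{0,1\}$ with sum $\lfloor\tau n_i\rfloor$. Define the integer-valued statistic
$$V_i(y)=\sum_{l\in\text{block }i}1\{\mathbf X_l\in B(\mathbf x_0)\}\,(1\{Y_l\le y\}-\xi_l).$$

Put $M_i=\lceil C_2\ell_i/\eta_i\rceil$. Let $\Lambda_{i,1}$ be the polynomial of degree at most $2M_i$ that equals $1\{u>0\}$ at the integers $|u|\le M_i$, and let $\Lambda_{i,0}=1-\Lambda_{i,1}$. The weight of a path is
$$\Pi_\sigma=\prod_{i<I}\Lambda_{i,\sigma_i}\big(V_i(y_i(\sigma))\big).$$
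For $I=0$ there is one empty path, with weight 1.

**Step 2: replace the quantile by a polynomial near the final centre.** Let $K$ be a function whose Fourier transform is real, smooth, even, supported in $[-1,1]$ and equal to 1 near zero. Let $S(u)=\int_{-\infty}^uK$, and let $S_D$ be its Taylor polynomial of degree $D\ge1$ at zero. Set
$$c_*=\frac1{6L^2(L+1)},\qquad C_*=\frac{8L}{c_*},\qquad \eta=\eta_I,\qquad h=\frac{24L(C_*+1)\eta}{D}.$$
With $J_y=[y-(C_*+1)\eta,\ y+(C_*+1)\eta]$, define
$$\mathcal Q_y(F)=\max J_y-\int_{J_y}S_D\Big(\frac{F(s)-\tau}{h}\Big)\,ds .$$
For $\Delta=C_4(\eta/D)^r$, let
$$H_y(F,F_0)=\Big(\frac{\mathcal Q_y(F)-\mathcal Q_y(F_0)}{4\Delta}\Big)^2+\Big(\frac{F(y)-\tau}{4L\eta}\Big)^2-3 .$$

The proposed statistic is
$$T_j(t)=\sum_\sigma\Pi_\sigma\,(\hat\pi_{\mathbf x}\hat\pi_{\mathbf x_0})^{2D}\,H_{y_I(\sigma)}(\hat F_{\mathbf x},\hat F_{\mathbf x_0}),\qquad \mathbf x=\mathbf x_{j,t}.\tag{1}$$
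The powers of $\hat\pi$ clear all denominators, so the factor multiplying $\Pi_\sigma$ has order at most $4D$. The constants are supplied by Propositions 1 and 2. The values of $I,\ell,D,\zeta$ are chosen in the proof of Theorem 2.

### 2.2 Main Results

The first result covers general losses. Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and take both signs. The check loss has $\psi(u)=\tau-1\{u<0\}$. Identifying functions that agree almost everywhere, put
$$\kappa=\dim\operatorname{span}\{1,\ \psi(\cdot-t):t\in\mathbb R\}-1 .$$

Let $\mathbf X$ be uniform. Let $\mathcal F$ be the convex set of jointly continuous, compactly supported conditional densities $f(y|\mathbf x)$. The model $\mathcal M(\mathbf b)$ consists of the $f\in\mathcal F$ for which there is a continuous, strictly increasing $g$ such that, for every $\mathbf x$, $g(\mathbf b_1'\mathbf x)$ is the unique root of
$$t\mapsto\int\psi(y-t)f(y|\mathbf x)\,dy.$$

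A functional on $\mathcal F$ has *order $m$* if it is a polynomial of degree at most $m$ in $w$ on every segment $(1-w)f_0+wf_1$. Expectations of statistics of order $m$ have this property. So do their pointwise limits, for instance as a bandwidth shrinks.

A criterion $\Phi(\mathbf b,f)$ is *Fisher consistent* if $\Phi(\mathbf b,f)\le\Phi(\tilde{\mathbf b},f)$ for all $\mathbf b,\tilde{\mathbf b}\in\Theta$ and $f\in\mathcal M(\mathbf b)$. The minimizer need not be unique.

**Theorem 1 (Elimination of the Link).** *The number $\kappa$ is finite if and only if $\psi$ is an exponential polynomial, that is, a finite linear combination of functions $u^ie^{\lambda u}$ with $\lambda\in\mathbb C$. Moreover:*

1. *For each $\mathbf b$, a nonzero functional of order $m$ that vanishes on $\mathcal M(\mathbf b)$ exists if and only if $m\ge\kappa$.*
2. *If $m\le\kappa-2$, every Fisher consistent criterion of order $m$ is constant in $\mathbf b$, at every $f\in\mathcal F$.*
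3. *If $\kappa<\infty$, there is a Fisher consistent criterion of order $2\kappa$ that is not constant in $\mathbf b$. If the exponents $\lambda$ are real, its minimizer is unique at every law in the model whose errors are independent of $\mathbf X$.*

*For the check loss $\kappa=\infty$, so every Fisher consistent criterion of finite order is constant in $\mathbf b$.*

The negative statements use only links of the form $g(u)=t+u$. We now return to quantiles and to $\mathcal P_r$.

**Proposition 1.** *Assume (A1)–(A3). There are $C_1,C_2$ and $C_3\ge L+1$, depending only on $L$, such that each $\Pi_\sigma$ has order at most $C_3\ell/\eta_I$ and the following holds with probability at least $1-e^{-\ell}/2$. One path $\hat\sigma$ has weight 1, all others have weight 0, and*
$$|y_I(\hat\sigma)-q_{\mathbf x_0}|\le\eta_I.$$
*If $I=0$, this holds surely.*

**Proposition 2.** *Assume (A1)–(A3) and $\eta\ge1/(16D)$. There is $C_4$, depending only on $L$, $r$ and $K$, such that $|q_{\mathbf x}-y|\le C_*\eta$ implies*
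$$|\mathcal Q_y(F_{\mathbf x})-q_{\mathbf x}|\le C_4(\eta/D)^r=\Delta .$$

**Theorem 2 (Selection Threshold).** *Let $L\ge L_0$, where $L_0$ depends only on $\tau$ and $r$. For $m\ge1$ and $0<\alpha\le1/e$, put*
$$\delta=\left(\frac{\min\{m,\log(1/\alpha)\}}{m^2}\right)^r.$$
*There are $c,C>0$, depending only on $\tau,r,L$, such that the following hold.*

1. **Lower bound.** *For every $n$ and every selection rule of order $m$, some $P\in\mathcal P_r$ with $|\beta_j|\ge c\delta$ for all $j\in A$ has $P(\hat A\ne A)>\alpha$. This $P$ can be taken from a finite list that depends on neither $n$ nor the rule.*
2. **Upper bound.** *For $n\ge n_0(m,\alpha,d,\tau,r,L)$, there are statistics $T_j(t)$ of order $m$ such that, under every $P\in\mathcal P_r$, with probability at least $1-\alpha$,*
$$T_j(\beta_j)<0\quad\text{and}\quad T_j(t)>0\ \text{ whenever }|t-\beta_j|\ge C\delta,\qquad\text{for all }j.$$
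*On this event $\{j:T_j(0)>0\}=A$, provided that $|\beta_j|\ge C\delta$ for all $j\in A$.*

Since the list in part 1 is finite, no sequence of rules of bounded order is selection consistent on $\mathcal P_r$, even pointwise. Selecting coefficients of size $n^{-1/2}$ with error probability at most $1/e$ requires $m\gtrsim n^{1/(4r)}$.

Now suppose that the data come in groups. Each group draws its own law $P\in\mathcal P_r$ from a mixing distribution and supplies $m$ iid observations from it. All groups share $\boldsymbol\beta$. Two mixing distributions are *observationally equivalent* if they give a group the same law.

**Corollary (Grouped Data).** *Let $L\ge L_0$. The supremum of $\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|_\infty$ over observationally equivalent pairs lies between $cm^{-r}$ and $Cm^{-r}$, with constants depending only on $\tau,r,L$. The lower bound holds already for linear quantile regression with group intercepts and group-specific error laws.*

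**Remarks.**

- *Heteroscedasticity causes the threshold.* Suppose that $\epsilon$ is independent of $\mathbf X$. The function $s\mapsto\int_{-L-2}^{L+2}F_\epsilon(y-s)dy$ has slope in $[-1,-2/L^2]$ for $|s|\le L+1$. Hence $|\int_{-L-2}^{L+2}(F_{\mathbf x_{j,0}}-F_{\mathbf x_0})|$ is comparable to $|\beta_j|$, up to $O(\zeta)$. Thresholding its empirical square and clearing denominators gives a rule of order four. With small $\zeta$ and large $n$, it selects coefficients of any prescribed positive size.

- *Ratios are covered.* The test $U/V>t$ is the test $(U-tV)V>0$, which at most doubles the order.

- *Scope.* The lower bound also limits how reliably a sample criterion can prefer the true index to one fixed competitor. It says nothing about joint minimization over the index and a link parameter. Nor does it cover a minimizer over a continuum when such a parameter is encoded in the remote digits of $\mathbf b$.

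- *Sample size.* Statistic (1) serves to show that the threshold is exact. It needs a very large $n$ and is not meant for practical use.

## 3 Numerical Studies

The values below are computed from formulas, without simulation.

**Example 1.** Put $\gamma=\min(\tau,1-\tau)/4$. Take smooth distribution functions $G_0,G_1$ with positive densities such that, on $[-1,2]$,
$$G_0(u)=\tau+\gamma u,\qquad G_1(u)=\tau+\gamma(u-1).$$
For $w\in[0,1]$ and an integer $N\ge1$, let $P_w$ be the law of $(Y,\mathbf X)$ in the model
$$Y=X_1+U+\theta X_2\sin^2(\pi NU/2),\qquad\theta=N^{-r}/\pi.\tag{2}$$
Here $\mathbf X$ is uniform, and $U\sim(1-w)G_0+wG_1$ is independent of $\mathbf X$. Thus $P_w=(1-w)P_0+wP_1$.

The response is increasing in $U$, whose $\tau$th quantile is $w$. Therefore
$$Q_\tau(Y|\mathbf x)=w+x_1+\theta x_2\sin^2(\pi Nw/2).$$
At $w=k/N$, we have $A=\emptyset$ for even $k$ and $A=\{2\}$ for odd $k$. Inequality (7) in the Appendix gives Table 1.

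| | $N=3$ | $N=5$ | $N=9$ | $N=15$ | $N=25$ |
|---|---|---|---|---|---|
| $m=2$ | 0.125 | 0.187 | 0.253 | 0.303 | 0.345 |
| $m=4$ | – | 0.031 | 0.089 | 0.150 | 0.212 |
| $m=8$ | – | – | 0.001 | 0.017 | 0.053 |

**Table 1:** lower bounds, rounded down, on the largest error probability of any rule of order $m$ over the laws $P_{k/N}$. They hold for every $n$.

**Example 2.** Table 2 applies Theorem 1 to familiar losses.

| Loss | $\psi(u)$ | $\kappa$ |
|---|---|---|
| Squared | $u$ | 1 |
| Linex | $e^u-1$ | 1 |
| Hyperbolic cosine | $\sinh u$ | 2 |
| Quartic | $u^3$ | 3 |
| Check, smoothed check, Huber | bounded | $\infty$ |
| Expectile, $\tau\ne1/2$ | has a kink | $\infty$ |

**Table 2:** the least order $\kappa$ of a nonzero estimating equation that is free of the link.

**Comments.** A bounded monotone exponential polynomial is constant. Hence every bounded $\psi$ has $\kappa=\infty$, and smoothing the check loss does not remove the obstruction.

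## 4 Conclusions

- Among convex location losses, the link can be eliminated at finite order only when $\psi$ is an exponential polynomial. The check loss is not of this kind.
- Under (A1)–(A3), the selection threshold at order $m$ is of size $m^{-2r}$ for a fixed error probability. It is of size $m^{-r}$ if that probability must vanish.
- Consistent selection over this class needs a step of unbounded order, such as a pilot quantile fit or an optimization over the link.

## Appendix: Proofs

### A.1 Proof of Theorem 1

The key step is to draw one segment through several prescribed models.

**Lemma.** *Let $N\le\kappa$ be a positive integer and $\mathbf b\in\Theta$. There are $f_*\in\mathcal F$, $\rho>0$ and $0<w_1<\dots<w_N<1$ with the following property. Take any $f\in\mathcal F$ and any $\mathbf b^1,\dots,\mathbf b^N\in\Theta$ with $\|\mathbf b^k-\mathbf b\|_1\le\rho$. For every sufficiently small $\lambda\ge0$, with $f_0=(1-\lambda)f_*+\lambda f$, there is $f_1\in\mathcal F$ such that*
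$$(1-w_k)f_0+w_kf_1\in\mathcal M(\mathbf b^k),\qquad k=1,\dots,N.$$

*Proof.* Write all densities in the variable $u=y-\mathbf b_1'\mathbf x$. Choose $t_1<\dots<t_N$ and $R$ such that $1,\psi(\cdot-t_1),\dots,\psi(\cdot-t_N)$ are linearly independent on $[-R,R]$. Enlarge $R$ so that $\psi(-R-t)<0<\psi(R-t)$ for $t\in\mathcal T=[t_1-1,t_N+1]$.

For a compactly supported density $p$, the function $a_p(t)=\int\psi(u-t)p(u)du$ is continuous and nonincreasing. If $p$ is bounded away from zero on $[-R,R]$, then $a_p$ is strictly decreasing on $\mathcal T$. Indeed, for $t<t'$ in $\mathcal T$,
$$\int_{-R}^R\{\psi(u-t)-\psi(u-t')\}du=\int_t^{t'}\{\psi(R-s)-\psi(-R-s)\}ds>0 .$$
For such $p$, a root of $a_p$ in the interior of $\mathcal T$ is its only root.

Choose continuous, compactly supported densities $p_0,p_1$, positive on $[-R,R]$, with $a_{p_0}<0<a_{p_1}$ on $[t_1,t_N]$. It suffices to place most of their mass far to the left and far to the right, respectively. Set $f_*=p_0$, and define $w_k$ by
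$$(1-w_k)a_{p_0}(t_k)+w_ka_{p_1}(t_k)=0.$$
The $w_k$ lie in $(0,1)$ and increase strictly.

By linear independence, there are continuous $\chi_1,\dots,\chi_N$ supported in $[-R,R]$ with $\int\chi_l=0$ and $\int\psi(u-t_k)\chi_l(u)du=1\{k=l\}$. Put $s_k(\mathbf x)=t_k+(\mathbf b^k_1-\mathbf b_1)'\mathbf x$, and seek
$$f_1=p_1+\sum_lc_l(\mathbf x)\chi_l.$$
The mixture at $w_k$ has root $s_k(\mathbf x)$ exactly when
$$\sum_lc_l(\mathbf x)\int\psi(u-s_k)\chi_l\,du=-a_{p_1}(s_k)-\frac{1-w_k}{w_k}\int\psi(u-s_k)f_0(u|\mathbf x)\,du .$$

As $\rho\to0$, the matrix of this system tends to the identity, uniformly in $\mathbf x$. The right side is a term that is free of $f$ and tends uniformly to zero with $\rho$, plus a term $O_f(\lambda)$. Fix $\rho<1$ small, independently of $f$, and then take $\lambda$ small. The solution is continuous in $\mathbf x$ and satisfies $|\sum_lc_l\chi_l|\le\frac12\min_{[-R,R]}p_1$.

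Hence $f_1\in\mathcal F$, and each root is unique. In the variable $y$, the $k$th root is $t_k+(\mathbf b_1^k)'\mathbf x$. ∎

**Necessity in part 1.** Let $m+1\le\kappa$, and let $\Psi$ have order $m$ and vanish on $\mathcal M(\mathbf b)$. Apply the Lemma with $N=m+1$ and all $\mathbf b^k=\mathbf b$. On the resulting segment $\Psi$ has $m+1$ zeros, so $\Psi(f_0)=0$. Thus the polynomial $\lambda\mapsto\Psi((1-\lambda)f_*+\lambda f)$ vanishes for all small $\lambda$. Hence $\Psi(f)=0$ for every $f$.

**Part 2.** Take $N=m+2$ and $\|\tilde{\mathbf b}-\mathbf b\|_1\le\rho$, and let the $\mathbf b^k$ alternate between $\mathbf b$ and $\tilde{\mathbf b}$. On the segment, $\Psi=\Phi(\mathbf b,\cdot)-\Phi(\tilde{\mathbf b},\cdot)$ is a polynomial $p$ of degree at most $m$. By Fisher consistency, the values $p(w_k)$ alternate weakly in sign. The divided difference
$$\sum_k\frac{p(w_k)}{\prod_{l\ne k}(w_k-w_l)}$$
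is zero, and all its terms have the same weak sign. So every $p(w_k)$ vanishes, and $p\equiv0$. As before, $\Psi\equiv0$ on $\mathcal F$. Thus $\Phi(\cdot,f)$ is locally constant on the connected set $\Theta$, and hence constant.

**Finite $\kappa$.** A finite-dimensional translation invariant space of distributions on $\mathbb R$ consists of exponential polynomials (Anselone and Korevaar, 1964). Conversely, the translates of an exponential polynomial span a finite-dimensional space. This proves the first assertion.

Suppose that $\kappa<\infty$. Let $v_1,\dots,v_k$ be a basis of the span $\mathcal V$ of the translates of $\psi$, with $v_1=1$ if $1\in\mathcal V$. Write $\mathbf v=(v_1,\dots,v_k)'$ and define
$$\boldsymbol\mu(\mathbf x)=\int\mathbf v(y)f(y|\mathbf x)dy,\qquad W_f(\mathbf x^1,\dots,\mathbf x^k)=\det[\boldsymbol\mu(\mathbf x^1),\dots,\boldsymbol\mu(\mathbf x^k)].$$
This determinant has order $\kappa$ in $f$. If $1\notin\mathcal V$, then $k=\kappa$. Otherwise $k=\kappa+1$ and one row is constant.

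Write $\psi(y-t)=\mathbf a(t)'\mathbf v(y)$, where $\mathbf a(t)\ne0$. Suppose that $f\in\mathcal M(\mathbf b)$ and that $\mathbf b_1'\mathbf x^i=u$ for all $i$. Then every column is orthogonal to $\mathbf a(g(u))$, so $W_f=0$.

Let $\nu_{\mathbf b}$ be the law of $k$ copies of $\mathbf X$ that share the value of $\mathbf b_1'\mathbf X$ and are independent given it. It follows that
$$\Phi(\mathbf b,f)=\int W_f^2\,d\nu_{\mathbf b}$$
is Fisher consistent and has order $2\kappa$.

Now take $f(y|\mathbf x)=p(y-g(\boldsymbol\beta_1'\mathbf x))$, with $g$ continuous and strictly increasing. Since $\psi$ is analytic and nonconstant, it is strictly increasing, so $f\in\mathcal M(\boldsymbol\beta)$. The map $v\mapsto\int v(\cdot+s)p(s)ds$ on $\mathcal V$ has eigenvalues $\int e^{\lambda s}p(s)ds$. It is invertible if the exponents are real, and also whenever $p$ is concentrated near zero.

In either case, the components of $t\mapsto\int\mathbf v(t+s)p(s)ds$ are linearly independent analytic functions. The values of this vector on any interval therefore span $\mathbb R^k$.

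For $\mathbf b\ne\boldsymbol\beta$, the function $g(\boldsymbol\beta_1'\mathbf x)$ covers an interval on any level set of $\mathbf b_1'\mathbf x$ inside the open cube. So $W_f\ne0$ at some tuple on that level set. This tuple gives the nonzero functional required in part 1. By continuity, $\Phi(\mathbf b,f)>0=\Phi(\boldsymbol\beta,f)$, which proves part 3. ∎

### A.2 Proof of Proposition 1

We first record properties of $F_{\mathbf x}$, for $\mathbf x=\mathbf x_0$ or $\mathbf x_{j,t}$. On $B(\mathbf x)$ the index stays within $1/L$ of $u_0$, and the conditional quantile stays within $\zeta$ of $g(\boldsymbol\beta_1'\mathbf x)$. Hence
$$F_{\mathbf x}(q_{\mathbf x})=\tau,\qquad|q_{\mathbf x}-g(\boldsymbol\beta_1'\mathbf x)|\le\zeta,\qquad|q_{\mathbf x}|\le L+1.\tag{3}$$

Within $1/(2L)$ of $q_{\mathbf x}$, the function $F_{\mathbf x}$ is a mixture of shifts of the functions in (A3). There it has $r$-Hölder norm at most $L$ and difference quotients in $[1/L,L]$. Monotonicity then gives
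$$c_*|y-q_{\mathbf x}|\le|F_{\mathbf x}(y)-\tau|\le2L|y-q_{\mathbf x}|.\tag{4}$$
The right inequality holds for all $y$. The left one holds for $|y|\le2(L+1)$, a range that contains every centre $y_i(\sigma)$.

Write $F=F_{\mathbf x_0}$ and $q=q_{\mathbf x_0}$. Define the realized path recursively by $\hat\sigma_i=1\{V_i(y_i)>0\}$, where $y_i=y_i(\hat\sigma)$. The centre $y_i$ is independent of block $i$.

Put $K_i=C_1\ell_i/\eta_i^2$ and $\gamma_i=c_*\eta_iK_i/(8L)$. For large $C_1$ we have $1\le\gamma_i\le K_i$ and $K_i/L\le n_i\pi_{\mathbf x_0}\le2LK_i$. Given $y_i$, the mean of $V_i(y_i)$ is within 1 of $n_i\pi_{\mathbf x_0}\{F(y_i)-\tau\}$, and its variance is at most $2LK_i$. By Bernstein's inequality,
$$\big|V_i(y_i)-n_i\pi_{\mathbf x_0}\{F(y_i)-\tau\}\big|<2\gamma_i\tag{5}$$
fails with probability at most $2\exp(-c'\eta_i^2K_i)$, where $c'>0$ depends only on $L$. For large $C_1$ this is at most $e^{-\ell_i}/2$. The sum over $i<I$ is at most $e^{-\ell}/2$.

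Assume (5) for all $i<I$. We show by induction that $|y_i-q|\le\eta_i$. The case $i=0$ is in (3).

- If $|y_i-q|\le\eta_i/4$, either move leaves an error of at most $3\eta_i/4$.
- Otherwise, (4) and (5) show that $V_i(y_i)$ has the sign of $y_i-q$. The new error is at most $\eta_i/2$.

It follows from (4) and (5) that $|V_i(y_i)|\le4L^2K_i\eta_i+2\gamma_i\le M_i$ for large $C_2$. The interpolating polynomials are therefore exact along $\hat\sigma$, and $\Pi_{\hat\sigma}=1$. Any other path has the same centre as $\hat\sigma$ at the first step where they differ. Its factor at that step is zero.

Finally, each $V_i(y)$ has order one. So $\Pi_\sigma$ has order at most
$$2\sum_{i<I}M_i\le\frac{4C_2}{\eta_I}\sum_{k\ge1}(\ell+k)(3/4)^k\le \frac{C_3\ell}{\eta_I}.\qquad∎$$

### A.3 Proof of Proposition 2

The Fourier transform of $K$ is supported in $[-1,1]$, so all derivatives of $S$ have a common bound. Taylor's theorem gives
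$$|S(u)-S_D(u)|=O(2^{-D})\qquad\text{for }|u|\le D/6.$$
The function $E(u)=1\{u>0\}-S(u)$ decays faster than any power. Integration by parts gives, for every integer $i\ge0$,
$$\int u^iE(u)du=\frac1{i+1}\int u^{i+1}K(u)du=0 .$$

Write $F=F_{\mathbf x}$ and $q=q_{\mathbf x}$. The interval $J_y$ has bounded length and contains $[q-\eta,q+\eta]$. By (4), $|F-\tau|/h\le D/6$ on it. Since $q=\max J_y-\int_{J_y}1\{F>\tau\}$,
$$\mathcal Q_y(F)-q=\int_{J_y}E\Big(\frac{F(s)-\tau}h\Big)ds+O(2^{-D}).$$

Put $\omega=\min\{\eta,1/(2L)\}/L$, so that $\omega/h\asymp D$. The region $|F-\tau|\ge\omega$ contributes $O(D^{-2r})$. On the remaining interval, substitute $s=G(\tau+hu)$ with $G=F^{-1}$. Its contribution is
$$h\int_{|u|<\omega/h}E(u)\,G'(\tau+hu)\,du.\tag{6}$$

If $r=1$, then $|G'|\le L$ almost everywhere, and (6) is $O(h)$.

If $r>1$, the identity $G'=1/(F'\circ G)$ bounds the $(r-1)$-Hölder norm of $G'$ in terms of $L$ and $r$. Thus $G'(\tau+z)$ is a polynomial with bounded degree and coefficients, plus $O(|z|^{r-1})$. The remainder contributes $O(h^r)$ to (6). The polynomial contributes $O(D^{-2r})$, because all moments of $E$ vanish and its tails decay rapidly.

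Since $h\asymp\eta/D\ge1/(16D^2)$, every error term is $O((\eta/D)^r)$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** We use model (2).

*The laws $P_w$ belong to $\mathcal P_r$.* Put $\varphi(u)=u+\theta x_2\sin^2(\pi Nu/2)$. As $r\ge1$, we have $1/2\le\varphi'\le3/2$. The $r$-Hölder norm of $\varphi(u)-u$ is $O(\theta N^r)=O(1)$, uniformly in $N$ and $x_2$. For $|e|\le1/2$,
$$F_\epsilon(e|\mathbf x)=\tau+\gamma\{\varphi^{-1}(\varphi(w)+e)-w\}.$$
This function has bounded $r$-Hölder norm and slope at least $2\gamma/3$. The link is $g(u)=w+u$. So (A1)–(A3) hold for $L\ge L_0(\tau,r)$.

*Reduction to parity.* Let $N>m$, and put $T=S_n(\emptyset)-S_n(\{2\})$. For $i\le n$, draw independently $Z_i^0\sim P_0$, $Z_i^1\sim P_1$ and a uniform label $k_i\in\{1,\dots,N\}$. For $z\in\{0,1\}^N$, set
$$Z_i(z)=Z_i^{z_{k_i}}.$$
For each fixed $z$, this is an iid sample from $P_{|z|/N}$, where $|z|=\sum_kz_k$.

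Given all the draws, each summand of $T$ depends on at most $m$ coordinates of $z$. So $p(z)=T(Z_1(z),\dots,Z_n(z))$ is a polynomial of degree at most $m$ on the cube. Add a small constant to $p$, with sign chosen according to the tie-breaking order. We may then assume that $p$ has no zeros, and that $p(z)<0$ exactly when the rule prefers $\emptyset$ to $\{2\}$. The rule errs at every point of
$$\mathcal E=\{z:(-1)^{|z|}p(z)>0\}.$$

We now use the argument of Aspnes et al. (1994). Put $D'=\lfloor(N-m-1)/2\rfloor$, and suppose that $|\mathcal E|<\sum_{i\le D'}\binom Ni$. By counting dimensions, some nonzero multilinear polynomial $R$ of degree at most $D'$ vanishes on $\mathcal E$. Then
$$\sum_z(-1)^{|z|}p(z)R(z)^2<0.$$
But this sum is zero, since $pR^2$ has degree less than $N$. Hence $|\mathcal E|\ge\sum_{i\le D'}\binom Ni$ for every outcome of the draws. Taking expectations gives
$$\max_{0\le k\le N}P_{k/N}(\hat A\ne A)\ \ge\ 2^{-N}\sum_{i\le D'}\binom Ni=P(\Sigma_N\ge m+1),\tag{7}$$
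where $\Sigma_N$ is a sum of $N$ independent fair signs.

*Choice of $N$.* Put
$$\ell=\min\{m,\log(1/\alpha)\},\qquad a=\lfloor\ell\rfloor\ge1,\qquad s=\lceil(m+1)/a\rceil,\qquad N=16as^2.$$
The variable $\Sigma_{16s^2}$ takes at most $s$ values in $(-s,s)$, each with probability at most $1/(4s)$. By symmetry, $P(\Sigma_{16s^2}\ge s)\ge3/8$. Splitting the $N$ signs into $a$ blocks gives
$$P(\Sigma_N\ge m+1)\ge(3/8)^a>e^{-a}\ge\alpha .$$
Also $s\le3m/a$, so $N\le288m^2/\ell$. Hence $\theta\ge\delta/(288^r\pi)$, which proves part 1.

**Upper bound.** For $m<8$, take $T_j\equiv-1$ and $C$ so large that $C\delta>2$.

For $m\ge8$, take $\ell$ as above and $D=\lfloor m/8\rfloor\ge m/16$. Let $I$ be the largest positive integer with $C_3\ell/\eta_I\le m/2$, and let $I=0$ if there is none. Then
$$\ell/m\le\eta\le3C_3\ell/m .$$
So Proposition 2 applies, $\Delta=O(\delta)$, and (1) has order at most $m/2+4D\le m$. Choose $\zeta=\min\{\Delta,\eta/2,1/(4L)\}$.

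If $\log(1/\alpha)>m$, then $\ell=m$, and $I=0$ because $C_3\ge L+1$. Otherwise $e^{-\ell}=\alpha$. In both cases the event of Proposition 1 has probability at least $1-\alpha/2$. On it, (1) reduces to a single term, whose centre $y$ satisfies $|y-q_{\mathbf x_0}|\le\eta$.

Write $\mathbf x=\mathbf x_{j,t}$ and $H=H_y(F_{\mathbf x},F_{\mathbf x_0})$. We claim that
$$t=\beta_j\ \Longrightarrow\ H\le-1,\qquad\qquad |t-\beta_j|>48L^2\Delta\ \Longrightarrow\ H>1.\tag{8}$$

If $t=\beta_j$, then (3) gives $|q_{\mathbf x}-q_{\mathbf x_0}|\le2\zeta$, so $|q_{\mathbf x}-y|\le2\eta$. By Proposition 2 and (4), each square in $H$ is at most 1. This proves the first implication.

For the second, suppose that $H\le1$, so that each square is at most 4. The second square and (4) give $|q_{\mathbf x}-y|\le C_*\eta$. Proposition 2 and the first square then give $|q_{\mathbf x}-q_{\mathbf x_0}|\le10\Delta$. By (3) and (A2),
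$$|t-\beta_j|/(4L^2)\le10\Delta+2\zeta\le12\Delta.$$
This proves (8).

Empirical probabilities of rectangles converge in probability, uniformly over rectangles and over $P$. Also $\pi_{\mathbf x}\ge v/L$, and the finitely many functionals $H_{y_I(\sigma)}$ are uniformly continuous in the supremum norm on distribution functions. Thus, for $n\ge n_0$, with probability at least $1-\alpha/2$, all $\hat\pi_{\mathbf x}$ are positive and every empirical $H$ is within $1/2$ of its population value. Together with (8), this proves part 2. ∎

### A.5 Proof of the Corollary

Take model (2) with $N=m+1$. The measure $P_w^{\otimes m}$ is a polynomial of degree at most $m$ in $w$, so its difference of order $m+1$ vanishes:
$$\sum_{k\text{ even}}2^{-m}\binom Nk P_{k/N}^{\otimes m}=\sum_{k\text{ odd}}2^{-m}\binom Nk P_{k/N}^{\otimes m}.$$
Both sides are probability mixtures. The left has $\beta_2=0$ and the right has $\beta_2=(m+1)^{-r}/\pi$. This is the lower bound.

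For the upper bound we may assume $m\ge8$. Use the construction of A.4 with $\ell=m$, so that $I=0$ and $\Delta=O(m^{-r})$. Fix $j$ and put $\mathbf x=\mathbf x_{j,\beta_j}$. The quantity
$$(\pi_{\mathbf x}\pi_{\mathbf x_0})^{2D}H_0(F_{\mathbf x},F_{\mathbf x_0})$$
is a linear combination of integrals of products of $4D\le m$ probabilities of rectangles. It therefore equals $\int\phi\,dP^{\otimes m}$ for a bounded function $\phi$ that does not depend on $P$.

By (8), it is negative for every $P\in\mathcal P_r$ with index $\boldsymbol\beta$. If $|\tilde\beta_j-\beta_j|>48L^2\Delta$, it is positive for every $P\in\mathcal P_r$ with index $\tilde{\boldsymbol\beta}$. The two mixtures then give $\phi$ expectations of opposite signs, so they are not observationally equivalent. ∎
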